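# ON THE TOPOLOGY OF THE RANGE OF A NONDEGENERATE LINEAR COMPLEMENTARITY MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of vectors $q$ for which the linear complementarity problem with a nondegenerate matrix $M$ is solvable. We prove that its interior is simply connected, as Gowda and Sznajder suspected. This is sharp: the second homotopy group is nonzero for an open set of matrices of order six. The unsolvable set obeys no such restriction. For suitable nondegenerate matrices of large order, its components realize every connected finite homotopy type. The same constructions disprove, in every dimension $d\ge4$, the conjecture of Bárány, Holmsen and Karasev that a geometric join of $d+1$ sets in $R^d$ is contractible.

**Key words.** Linear complementarity problem, complementary cone, simply connected, geometric join.

**AMS subject classifications.** 90C33, 52A35, 55P15

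## 1. Introduction.

For $M\in R^{n\times n}$, let

$$f_M(x)=Mx^+-x^-, \tag{1}$$

where $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The linear complementarity problem LCP$(M,q)$ is solvable exactly when $-q\in ran\,f_M$. This range is a union of $2^n$ cones. All of them are full-dimensional when $M$ is *nondegenerate*, that is, when no principal minor of $M$ vanishes [2].

The cones subdivide $R^n$ when $M$ is a P-matrix [7]. In general they overlap and leave holes. Kelly and Watson [6] showed that a hole can appear under an arbitrarily small perturbation of a nondegenerate matrix; see [3] for more recent work on the covering problem. Stone [10] proved that $int(ran\,f_M)$ is nevertheless connected for every nondegenerate $M$.

Gowda and Sznajder [4] extended Stone's theorem to piecewise affine functions with nonsingular pieces. To split a Lipschitzian inverse into single-valued branches, they had to assume that the interior of the range is simply connected. They reported an example of Stone in which a piecewise affine function with nonsingular pieces lacks this property, and suspected that no such example has the form (1).

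In this paper we confirm their suspicion and show how complicated the range can otherwise be.

- For every nondegenerate $M$, the set $int(ran\,f_M)$ is simply connected (Theorem 3.1).
- Its second homotopy group is nonzero for an open set of nondegenerate $6\times6$ matrices (Theorem 4.1).
- Every nonempty finite complex is homotopy equivalent to a union of components of $R^n\setminus ran\,f_M$, for some $n$ and some nondegenerate $M$. For another such matrix, its sevenfold suspension is, up to homotopy, a wedge summand of $int(ran\,f_M)$ (Theorem 5.1).

The closest earlier work we know comes from discrete geometry. The *geometric join* of sets $X_1,\dots,X_m\subset R^d$ is the union of the simplices $conv\{x_1,\dots,x_m\}$ with $x_i\in X_i$. Bárány, Holmsen and Karasev [1] conjectured that it is contractible whenever $m\ge d+1$. They proved this for $d\le3$, and proved simple connectedness for all $d$. The latter result applies to a cross-section of $ran\,f_M$ when the generators of the cones lie in an open half-space. Even then it does not give Theorem 3.1, because the interior of a simply connected polyhedron need not be simply connected. In Section 6 we deduce from our examples that their conjecture fails for every $d\ge4$.

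## 2. Preliminaries.

A *complementary system* in $R^n$ consists of $n$ pairs of vectors $(a_i,b_i)$, called *generators*. Its map is

$$f(x)=\sum_{i=1}^n (x_i^-a_i+x_i^+b_i). \tag{2}$$

Each $\alpha\in\{0,1\}^n$ selects one generator from every pair. The selected vectors generate the *complementary cone* $C_\alpha$, and $ran\,f=\bigcup_\alpha C_\alpha$.

The system is *nondegenerate* if every selection is a basis. Such systems form a dense open set, and the system of $f_M$ is nondegenerate exactly when $M$ is. For a nondegenerate system, let $A$ and $B$ have columns $a_i$ and $b_i$. Then $f=-Af_M$ with $M=-A^{-1}B$. We may therefore construct systems in place of matrices, and an open set of systems gives an open set of matrices.

A system is *pointed* if some linear functional $p$ is positive on all generators. In that case $ran\,f\cap\{p=1\}$ is a geometric join of $n$ pairs in dimension $n-1$. For a pointed system, each of the following properties of a compact set $K$ survives small perturbations of the generators:

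(S1) $K$ misses a given complementary cone, or a given intersection of such cones;

(S2) $K$ lies in the interior of a given complementary cone.

For (S1), pointedness bounds the coefficients representing points of $K$, so one can pass to limits. For (S2), coordinates depend continuously on the basis.

We write $ri$ for relative interior, $\simeq$ for homotopy equivalence, and $\Sigma^kX=X*S^{k-1}$ for the $k$-fold suspension. Homology has integer coefficients. A union of two open subsets of a metric space is homotopy equivalent to the double mapping cylinder of the inclusions of their intersection ([5], Proposition 4G.2).

## 3. Simple connectedness.

**THEOREM 3.1.** *If $M$ is nondegenerate, then $int(ran\,f_M)$ is simply connected.*

The case $n=1$ is clear, so let $n\ge2$ and put $G=int(ran\,f_M)$. Call $\alpha$ and $\beta$ *linked* if $\dim(C_\alpha\cap C_\beta)\ge n-1$, and then put $W_{\alpha\beta}=int(C_\alpha\cup C_\beta)$. Neighbors in the cube $\{0,1\}^n$ are linked, since their cones share a facet. We need two lemmas.

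**LEMMA 3.2.** *Let $\alpha,\beta$ be linked. Let $B$ be either $R^n$ or an open ball centered in $C_\alpha\cap C_\beta$. Then $B\cap W_{\alpha\beta}$ is star-shaped.*

*Proof.* Choose $z\in B\cap ri(C_\alpha\cap C_\beta)$. If $z$ is interior to both cones, the set is star-shaped about $z$. Otherwise a hyperplane separates the cones, and

$$W_{\alpha\beta}=int\,C_\alpha\ \cup\ int\,C_\beta\ \cup\ ri(C_\alpha\cap C_\beta).$$

The same conclusion follows. □

The interiors of the cones have dense union in $G$. Applied to neighbors, the lemma therefore shows that $G$ is connected.

By a *section* we mean a continuous section of the universal covering of $G$. Over a connected set a section is determined by one value, and over a simply connected open set that value can be prescribed. For linked $\alpha,\beta$, we say that sections $s_\alpha$ over $int\,C_\alpha$ and $s_\beta$ over $int\,C_\beta$ *agree* if they extend to a single section over $W_{\alpha\beta}$.

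**LEMMA 3.3.** *Let $B$ be an open ball centered at a common point of the cones $C_\alpha$, $\alpha\in I$. Suppose that $O=B\cap int\bigcup_{\alpha\in I}C_\alpha$ is simply connected. Let $\hat s_\alpha$ be the section over $O$ that equals $s_\alpha$ on $B\cap int\,C_\alpha$. For linked $\alpha,\beta\in I$, the sections $s_\alpha,s_\beta$ agree if and only if $\hat s_\alpha=\hat s_\beta$.*

*Proof.* Extend $s_\alpha$ to a section $s$ over $W_{\alpha\beta}$. Then $s=\hat s_\alpha$ on the connected set $B\cap W_{\alpha\beta}$. Both conditions say that $s=s_\beta$ on $B\cap int\,C_\beta$. □

*Proof (of Theorem 3.1).*

*Step 1: the sections $s_\alpha$ can be chosen so that neighbors agree.* Agreement transports sections uniquely along the edges of the cube. The 2-skeleton of the cube is simply connected, so it suffices to show that transport around each square is the identity.

The four cones of a square share $n-2$ generators. Let $V$ be their span and $z$ their sum. Near $z$, each of these cones $C_\alpha$ coincides with $C_\alpha+V$. Their images in the plane $R^n/V$ are sectors, and consecutive ones share a boundary ray. The union of the images is thus the plane or a closed sector of angle less than $2\pi$. For a small ball about $z$, the set $O$ of Lemma 3.3 is simply connected, and that lemma gives the claim.

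*Step 2: all linked pairs then agree.* Let $\alpha\ne\beta$ be linked, and put $J=\{i:\alpha_i\ne\beta_i\}$. After possibly interchanging $\alpha$ and $\beta$, we find $i\in J$ and a point $z$ such that:

(∗) $z$ is in the relative interior of the facet of $C_\alpha$ that omits the $i$th generator, and near $z$ the cone $C_\beta$ is either all of $R^n$ or a half-space bounded by the hyperplane $H$ of that facet.

Suppose first that $\dim(C_\alpha\cap C_\beta)=n-1$. The cones lie on opposite sides of a common facet hyperplane $H$. The generator of $C_\alpha$ outside $H$ does not belong to $C_\beta$, so its index is in $J$. Any $z\in ri(C_\alpha\cap C_\beta)$ satisfies (∗).

Suppose next that the interiors meet. Consider the cone on which the coordinates indexed by $J$, in both bases, are nonnegative. It has nonempty interior and is not $R^n$, so it has a facet. At a relative interior point $z_1$ of that facet, all the active inequalities define one hyperplane $H$. At most one of them comes from each basis, and we may assume that one comes from $\alpha$. Add to $z_1$ a large multiple of the sum of the generators indexed outside $J$. This leaves the coordinates in $J$ unchanged and makes all the others positive in both bases. The resulting point satisfies (∗).

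Now let $\alpha'$ be $\alpha$ with its $i$th entry changed. Near $z$, each of $C_\alpha,C_{\alpha'},C_\beta$ is $R^n$ or a half-space bounded by $H$. Hence $\alpha'$ and $\beta$ are linked, and Lemma 3.3 applies with $O$ a ball or a half-ball. By induction on $|J|$, the sections $s_{\alpha'}$ and $s_\beta$ agree. By Step 1, so do $s_\alpha$ and $s_{\alpha'}$. Thus $s_\alpha$ and $s_\beta$ agree.

*Step 3: gluing.* Let $L$ be the union of the pairwise intersections of distinct facet hyperplanes. Any two cones containing a point $z\in G\setminus L$ are linked. Choose a ball about $z$ that lies in $G$ and meets only cones containing $z$. By Step 2 and Lemma 3.3, the $s_\alpha$ determine a single section over this ball.

These local sections coincide on overlaps, because the interiors of the cones have dense union. They therefore define a section over $G\setminus L$. Since $L$ is a finite union of subspaces of codimension two, every loop in $G$ based outside $L$ is homotopic to a loop in $G\setminus L$. That loop has a closed lift to the universal covering, so it is null-homotopic. □

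**COROLLARY 3.4.** *Suppose that $f_M^{-1}$ is lower semicontinuous on $ran\,f_M$. Then there are one-to-one piecewise affine functions $g_1,\dots,g_k$ on $int(ran\,f_M)$, with disjoint ranges, such that $f_M^{-1}(q)=\{g_1(q),\dots,g_k(q)\}$ there.*

*Proof.* Theorem 4.1 of [4] shows that $M$ is nondegenerate, and gives this conclusion provided that $int(ran\,f_M)$ is simply connected. □

## 4. The second homotopy group.

**THEOREM 4.1.** *There is a nonempty open set of nondegenerate matrices $M\in R^{6\times6}$ for which $\pi_2(int(ran\,f_M))$ has $\mathbb Z$ as a direct summand.*

*Proof.* We construct a loop that bounds both inside and outside a small shell, but not within the shell.

Give $R^6$ the coordinates $(h_1,h_2,\theta_1,\theta_2,\theta_3,p)$. For $\epsilon\ge0$, define a further functional $h_3$ by

$$h_1+h_2+h_3+\epsilon(\theta_1+\theta_2+\theta_3)=\epsilon^2p. \tag{3}$$

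A vector is determined by $\theta$, $p$ and any two of the $h_i$. With indices modulo 3, define six pairs $(a_i,b_i)$, $(c_i,d_i)$ by

$$\begin{array}{llll}
a_i:& h_i=1,\ h_{i+1}=0,& p=1;&\\
b_i:& h_i=1,\ h_{i-1}=0,& p=1;&\\
c_i:& h_i=h_{i+1}=0,& p=0,&\theta=2e_i+e_{i-1};\\
d_i:& h_i=h_{i-1}=0,& p=0,&\theta=2e_i+e_{i+1};
\end{array}$$

and

$$\begin{array}{lll}
\theta(a_1)=(2,0,-1),&\theta(a_2)=(-1,0,0),&\theta(a_3)=(0,-3,0),\\
\theta(b_1)=(0,-1,0),&\theta(b_2)=(0,2,-1),&\theta(b_3)=(-3,0,0).
\end{array}$$

The system depends continuously on $\epsilon$. It is pointed, since $4p+\theta_1+\theta_2+\theta_3$ is positive on all generators.

Put $F_j=\{a_{j-1},b_{j+1},c_{j-1},d_{j+1}\}$. Let $S_j$ be the union of the four complementary cones whose generators include $F_j$. The functionals $h_j,\theta_j$ vanish on $F_j$ and are nonnegative on $a_j,b_j,c_j,d_j$. Hence

$$S_j\subseteq\{h_j\ge0,\ \theta_j\ge0\}. \tag{4}$$

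Put $(g_1,g_2,g_3)=(b_1,a_2,a_3)$, and let $R_j$ be the interior of the cone generated by $F_j,g_j,c_j$. These vectors form a basis for small $\epsilon$, and the coordinates belonging to $g_j$ and $c_j$ are $h_j$ and $\theta_j/2$. Let $R_0$ be the interior of the cone generated by all the $a_i$ and $c_i$.

We work in the hyperplane $\Pi=\{p=1\}$, with origin $q_0=(0,\dots,0,1)$ and the maximum norm of the first five coordinates.

*Step 1: for $\epsilon=0$, every complementary cone containing $q_0$ has some $F_j$ among its generators.* The vectors $h(a_i),h(b_i)$ are the vertices of a regular hexagon, with $h(a_{j-1})=-h(b_{j+1})$. In a representation of $q_0$, the coefficients of the three selected vertices are the barycentric coordinates of its center.

The selections $a_1,a_2,a_3$ and $b_1,b_2,b_3$ contribute $\theta_1=1/3$ and $\theta_2=1/3$, respectively. They are impossible, since all $c_i,d_i$ have $\theta\ge0$. Every other selection contains a pair $a_{j-1},b_{j+1}$, each with coefficient $1/2$. The remaining generators must then contribute $\theta=(e_{j-1}+e_{j+1})/2$. Among them only $c_{j-1}$ and $d_{j+1}$ have $\theta_j=0$, and both are needed:

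$$q_0=\tfrac12(a_{j-1}+b_{j+1})+\tfrac16(c_{j-1}+d_{j+1}).$$

*Step 2: a loop, still for $\epsilon=0$.* Choose $\rho\in(0,1)$ so small that, on the ball $\|q\|\le\rho$ of $\Pi$:

(i) only the cones making up $S_1,S_2,S_3$ occur;

(ii) the coordinates belonging to $F_j$ in the basis of $R_j$, and those belonging to $a_1,a_2,a_3$ in the basis of $R_0$, are positive.

Let $z_k\in\Pi$ have $\theta=\frac{3\rho}4(1,1,1)$, $h_k=-\rho/2$, and the other two $h_i$ equal to $\rho/4$. Let $\Delta$ be the triangle $z_1z_2z_3$, let $\gamma$ be its boundary, and let $\gamma_j$ be the side opposite $z_j$. Then $\gamma_j\subset R_j$.

The vector $e$ with $h=0$, $p=0$, $\theta=(1,1,1)$ satisfies $2e=c_j+d_{j+1}$ and $3e=c_1+c_2+c_3$. So, for some large $T$,

$$\gamma_j+[0,T]e\subset R_j\quad(j=1,2,3),\qquad \Delta+Te\subset R_0. \tag{5}$$

*Step 3: perturbation.* Keep $\rho,T,e,z_k$ fixed. Choose $0<\epsilon<\rho/2$ so small that (i), (ii) and (5) persist. By (3) and (4),

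$$S_1\cap S_2\cap S_3\cap\{q\in\Pi:\rho/2\le\|q\|\le\rho\}=\emptyset. \tag{6}$$

The point $z_0\in\Pi$ with all $h_i=\epsilon^2/6$ and all $\theta_i=\epsilon/6$ satisfies

$$\|z_0\|<\rho,\qquad z_0\in R_1\cap R_2\cap R_3. \tag{7}$$

By (S1) and (S2), properties (i) and (5)–(7) hold for all nearby systems. Those that are nondegenerate and have $p>0$ on every generator form a nonempty open set. Fix one of them, with map $f$.

*Step 4: homology.* Let $Y$ be either $\Pi\cap int(ran\,f)$ or $\Pi\cap ran\,f$. Put

$$Y_1=Y\cap\{\|q\|<\rho\},\qquad Y_2=Y\cap\{\|q\|>\rho/2\}.$$

The loop $\gamma$ lies in $Y_1\cap Y_2$. It bounds in $Y_1$, by coning to $z_0$, and in $Y_2$, by (5). By the Mayer–Vietoris sequence, its class lies in the image of $H_2(Y)\to H_1(Y_1\cap Y_2)$.

At each point of $Y_1\cap Y_2$, at least one of the distances to $S_1,S_2,S_3$ is zero by (i), and at least one is positive by (6). Dividing the three distances by their sum maps $Y_1\cap Y_2$ to the boundary of the standard triangle. This map sends $\gamma_j$ into the $j$th side, so it has degree $\pm1$ on $\gamma$. Consequently

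$$H_2(Y)\ \text{maps onto}\ \mathbb Z. \tag{8}$$

For the first choice of $Y$ we have $int(ran\,f)\cong Y\times(0,\infty)$. Theorem 3.1 and the Hurewicz theorem identify its second homotopy group with $H_2(Y)$. □

## 5. The unsolvable set.

**THEOREM 5.1.** *Let $X$ be a nonempty finite simplicial complex.*

(a) *There are $n$ and a nondegenerate $M\in R^{n\times n}$ such that some union of components of $R^n\setminus ran\,f_M$ is homotopy equivalent to $X$.*

(b) *There is a nondegenerate $M$ such that $int(ran\,f_M)\simeq\Sigma^7X\vee X'$ for some space $X'$.*

(c) *There is a nondegenerate $M\in R^{8\times8}$ for which $R^8\setminus ran\,f_M$ is disconnected.*

The proof has two ingredients. The first is an isolated hole that closes when a parameter $\varphi$ reaches a threshold. The second makes $\varphi$ depend on additional coordinates in a prescribed way.

Let $\kappa=21/20$ and $P=[-\kappa,\kappa]\times[-1,1]$. Let $P'$ be the rectangle $[-1,1]\times[-\kappa,\kappa]$ rotated through a small angle $\omega$. Give $R^4$ the coordinates $(s_1,s_2,y)$, where $y\in R^2$. Take the two pairs $(1,0,\pm v)$ given by opposite vertices of $P$, and the two pairs $(0,1,\pm v')$ given by opposite vertices of $P'$. The map $f_Z$ of this system has range

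$$Z=\{(s_1,s_2,y):\ s_1,s_2\ge0,\ \ y\in s_1\partial P+s_2\partial P'\}.$$

For small $\omega\ne0$ no edge of $P$ is parallel to an edge of $P'$, so the system is nondegenerate.

Suppose that $s_1,s_2>0$ and that the rectangles $s_1P$ and $y+s_2P'$ meet. The point $(s_1,s_2,y)$ lies outside $Z$ exactly when their boundaries are disjoint, that is, when one lies in the interior of the other. Each of the conditions

$$y+s_2P'\subset int(s_1P),\qquad s_1P\subset int(y+s_2P')$$

amounts to four strict linear inequalities, one for each edge of the larger rectangle. Their coefficients are continuous in $\omega$. Let $D_+$ and $D_-$, respectively, be the open cones in $R^4$ defined by these inequalities.

From now on we use the coordinates

$$u=(\kappa s_1-s_2+y_1,\ \ \kappa s_1-s_2-y_1,\ \ s_1-\kappa s_2+y_2,\ \ s_1-\kappa s_2-y_2).$$

For $\omega=0$ we have $D_+=\{u>0\}$ and $D_-=\{u<0\}$. With $\mathbf 1=(1,1,1,1)$ and $\eta\ge0$, put

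$$t_1=(8,4,2,10)+\eta\mathbf 1,\quad t_2=(4,8,2,10)+\eta\mathbf 1,\quad t_3=t_4=(4,4,4,5)+\eta\mathbf 1.$$

For $w=(\sigma_2,\sigma_3,\sigma_4,u)\in R^7$, $\sigma_1=1$, $\varphi\ge0$ and $S\subseteq\{1,2,3,4\}$, define

$$v_S(w,\varphi)=u-\sum_{i\in S}\sigma_it_i-\begin{cases}\varphi e_1&\text{if }1\in S,\\0&\text{otherwise.}\end{cases}$$

Let $D_S=D_+$ if $|S|\le1$ and $D_S=D_-$ otherwise, and put

$$E(\varphi)=\{w:\sigma\ge0,\ v_S\in Z\text{ for some }S\},\qquad Q(\varphi)=\{w:v_S\in D_S\text{ for all }S\}.$$

The set $\hat Q=\{(w,\varphi):\varphi\ge0,\ w\in Q(\varphi)\}$ is convex.

**PROPOSITION 5.2.** *There are $\eta>0$, a small $\omega\ne0$, a number $\varphi_0>0$, and concentric open balls $N',N\subset R^7$ with $cl\,N'\subset N$, such that:*

(i) *$Q(\varphi)\subset N'$ for all $\varphi\ge0$, and $Q(\varphi)\ne\emptyset$ exactly when $\varphi<\varphi_0$;*

(ii) *$N\setminus E(\varphi)=Q(\varphi)$ for $0\le\varphi\le2\varphi_0$.*

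*Proof.* First let $\eta=\omega=0$. Put $u^0=(8,8,4,10)$ and $w^0=(1,1,1,u^0)$. The vector $v=v_S(w^0,0)$ is nonnegative for $|S|\le1$ and nonpositive otherwise. It satisfies

$$v_1+v_2-v_3-v_4\ge2,\qquad v_1+v_2\ge-24,\qquad v_3+v_4\le14.$$

Its coordinates $s_1,s_2$ are therefore positive, because

$$2(\kappa^2-1)s_1=\kappa(v_1+v_2)-(v_3+v_4),\qquad 2(\kappa^2-1)s_2=(v_1+v_2)-\kappa(v_3+v_4).$$

One of the corresponding rectangles contains the other, so their interiors meet. Since $v\ne0$, it is not in the closure of the cone opposite to $D_S$. These facts are stable under perturbation. Hence there are a ball $N$ about $w^0$ and $\delta>0$ such that

$$N\setminus E(\varphi)=N\cap Q(\varphi)\quad\text{whenever}\quad \eta,|\omega|,\varphi\le\delta. \tag{9}$$

Still with $\eta=\omega=0$, replace the strict inequalities defining $\hat Q$ by weak ones. For $k=3,4$ they include

$$8+\varphi\le u_1\le4\sigma_2+4\sigma_k,\qquad 8\sigma_2\le u_2\le4+4\sigma_k,\qquad 4\sigma_k\le u_3\le2+2\sigma_2,$$

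and they also include $10\le u_4\le5\sigma_3+5\sigma_4$. Adding the first two chains to twice the third gives $\varphi\le0$. So equality holds in all three, every $\sigma_i$ equals 1, and $(w^0,0)$ is the only solution.

The solutions of nearby systems of inequalities are then close to $(w^0,0)$, since otherwise a limit would give a second solution or a recession direction. Fix a smaller concentric ball $N'$. For all small $\eta$ and $\omega$ we obtain $\hat Q\subset N'\times[0,\delta/2]$.

Fix such an $\eta>0$. The point $(1,1,1,u^0+\frac32\eta\mathbf 1)$ lies in $Q(0)$ for $\omega=0$, and hence for small $\omega\ne0$. By convexity and strictness, $\hat Q$ projects onto an interval $[0,\varphi_0)$ with $0<\varphi_0\le\delta/2$. This proves (i), and (9) gives (ii). □

For the second ingredient, consider linear forms $\ell_k(\tau,y_1,\dots,y_{k-1})$, $k=1,\dots,m$, and $\ell(\tau,y_1,\dots,y_m)$. For $\beta\in R^m$ and $\tau\in\{0,1\}$, define $x^\tau=x^\tau(\beta)$ recursively by

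$$x_k^\tau=\beta_k+\ell_k\big(\tau,(x_1^\tau)^+,\dots,(x_{k-1}^\tau)^+\big).$$

We call

$$\psi(\beta)=\ell\big(1,(x^1)^+\big)-\ell\big(0,(x^0)^+\big) \tag{10}$$

a *difference function*. If $\psi$ is a difference function, then so is $c\psi+c'$ for any real $c,c'$.

**LEMMA 5.3.** *For every nonempty finite simplicial complex $X$ there are a bounded difference function $\psi\ge0$ and $r>0$ such that $\{\psi<r\}\simeq X$ and $\{\psi=r\}\subseteq cl\,\{\psi>r\}$.*

The lemma is proved in the Appendix.

*Proof (of Theorem 5.1).* Fix the data of Proposition 5.2. Let $\varphi(\beta)\ge0$ be a difference function, with forms $\ell_k,\ell$. Define $f(\xi,x,\zeta)=(\sigma,\beta,u)$ on $R^4\times R^m\times R^4$ by

$$\begin{aligned}
\sigma_i&=|\xi_i|,\\
\beta_k&=x_k-\ell_k(\xi_1^+,x_1^+,\dots,x_{k-1}^+),\\
u&=f_Z(\zeta)+\textstyle\sum_i\xi_i^+t_i+\ell(\xi_1^+,x^+)e_1.
\end{aligned}$$

This map has the form (2). On each orthant its matrix is block triangular, and the diagonal blocks are entries $\pm1$ and a matrix of $f_Z$. The system is therefore nondegenerate.

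Replace $u$ by $u-\ell(0,x^0(\beta)^+)e_1$. This change of coordinates is a positively homogeneous homeomorphism. In the new coordinates, $ran\,f$ lies in $\{\sigma\ge0\}$ and contains every point $(0,\beta,0)$. Since $\xi_i^+\in\{0,\sigma_i\}$, its slice at $\sigma_1=1$ is

$$\{(\beta,w):w\in E(\varphi(\beta))\}. \tag{11}$$

By the cone over a subset of the hyperplane $\sigma_1=1$ we mean the set of its positive multiples. Take $\psi$ and $r$ from Lemma 5.3.

(a) Let $\varphi=(\varphi_0/r)\psi$, and let $\Omega$ be the cone over $\{(\beta,w):w\in Q(\varphi(\beta))\}$. This open set misses $ran\,f$ by (11) and Proposition 5.2.

A boundary point of $\Omega$ with $\sigma_1=1$ has $\varphi(\beta)\le\varphi_0$ and $w\in N\setminus Q(\varphi(\beta))$, so it lies in $ran\,f$. A boundary point with $\sigma_1=0$ has the form $(0,\beta,0)$, because $N'$ is bounded, so it too lies in $ran\,f$. Thus $\Omega$ is a union of components of the complement.

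The slice of $\Omega$ is open and projects onto $\{\psi<r\}$ with convex fibers. A partition of unity gives a continuous selection from the fibers, and the slice contracts linearly onto its graph. Hence $\Omega\simeq X$.

(b) Let $\varphi=\varphi_0+\lambda(r-\psi)$, with $\lambda>0$ so small that $0\le\varphi\le2\varphi_0$. Now $Q(\varphi(\beta))$ is nonempty exactly when $\psi(\beta)>r$. By the last assertion of Lemma 5.3 and the convexity of $\hat Q$, the closure of $\{(\beta,w):w\in Q(\varphi(\beta))\}$ is $\{(\beta,w):(w,\varphi(\beta))\in cl\,\hat Q\}$. So the slice of $G=int(ran\,f)$ meets $R^m\times N$ in

$$O=\{(\beta,w)\in R^m\times N:(w,\varphi(\beta))\notin cl\,\hat Q\}.$$

By convexity, choose a continuous $w^*:[0,2\varphi_0]\to cl\,N'$ with $(w^*(\varphi),\varphi)\in cl\,\hat Q$ for $\varphi\le\varphi_0$. Then $O$ is the union of the open sets

$$O_1=\{(\beta,w)\in O:w\ne w^*(\varphi(\beta))\},\qquad O_2=\{\psi<r\}\times N.$$

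Move $w$ along rays from $w^*(\varphi(\beta))$ to a fixed sphere between $N'$ and $\partial N$. This shows that $O_1\simeq S^6$ and $O_1\cap O_2\simeq X\times S^6$, and that the inclusions into $O_1$ and $O_2\simeq X$ correspond to the two projections. Hence $O\simeq X*S^6=\Sigma^7X$.

Let $G_1$ be the cone over $O$. Let $G_2$ be $G$ minus the cone over $R^m\times cl\,N'$. Since $G\subset\{\sigma_1>0\}$, these are open sets covering $G$. Their intersection is homotopy equivalent to $S^6$. Its inclusion into $G_1$ is null-homotopic, because $O$ contains $\{\beta\}\times N$ when $\psi(\beta)<r$. Therefore $G\simeq G_1\vee X'$, where $X'$ is $G_2$ with one 7-cell attached.

(c) Take $m=0$ and $\ell=0$. As in (a), the cone over $Q(0)$ is a component of $R^8\setminus ran\,f$. The half-space $\sigma_1<0$ lies in another component. □

*Remarks.* By (b), every finitely generated abelian group is a direct summand of $H_8(int(ran\,f_M))$ for some nondegenerate $M$. We have not determined the remaining components in (a), or the space $X'$ in (b).

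For nondegenerate $M$ of order at most three, Theorem 3.1 implies that $int(ran\,f_M)$ is contractible, since a simply connected proper open subset of $S^2$ is a disc. By Theorem 4.1 this fails in order six. We leave orders four and five open.

## 6. Geometric joins.

**THEOREM 6.1.** *For every $d\ge4$ there are $d+1$ nonempty finite subsets of $R^d$ whose geometric join is not contractible. For $d\ge5$, each set can be taken to have two points.*

*Proof.* For $d=5$, the set $\Pi\cap ran\,f$ of Section 4 is a geometric join of six pairs. It has $H_2\ne0$ by (8).

For $d=4$, fix $(\sigma_2,\sigma_3,\sigma_4,u)\in Q(0)$, and let $T$ be the set of subset sums of the vectors $\sigma_it_i$. By Proposition 5.2, the slice $U$ of $Q(0)$ at this $\sigma$ is a bounded component of $R^4\setminus(Z+T)$.

In $R^4\times R$, take the four pairs of generators of $Z$, with last coordinate 0, and the fifth set $T\times\{1\}$. Let $K$ be the union of the cones generated by one vector from each set. Its slice at height 1 is $Z+T$. The functional $p=s_1+s_2+\Lambda\cdot(\text{height})$ is positive on all five sets for large $\Lambda$. So $K\cap\{p=1\}$ is a geometric join of five sets in dimension four.

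The set $cl\,U$ lies in the convex hull of $\partial U\subset Z+T$, so $p$ is positive on $cl\,U\times\{1\}$. The cone over $U\times\{1\}$ therefore meets $\{p=1\}$ in a bounded component of the complement of the join. By Alexander duality, the join is not contractible.

Finally, place an example in $R^d\times\{0\}\subset R^{d+1}$ and add the pair $\{\pm e_{d+1}\}$. The new join is the suspension of the old one, so its reduced homology is again nonzero. □

Together with [1], this shows that the contractibility conjecture holds exactly for $d\le3$.

## 7. Appendix.

We use the following case of a theorem of Smale [9]: a piecewise linear surjection of compact polyhedra with contractible fibers is a homotopy equivalence.

*Proof (of Lemma 5.3).* The map $\beta\mapsto x=x^0(\beta)$ is a homeomorphism of $R^m$, so we use $x$ as the variable. Put $d_k=x_k^1-x_k$ and $\delta_k=(x_k^1)^+-x_k^+$. Then

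$$d_k=\ell_k(1,\delta_1,\dots,\delta_{k-1}),\qquad \delta_k=(x_k+d_k)^+-x_k^+,\qquad \psi=\ell(1,\delta).$$

Thus $d_k$ can be any affine function of the earlier $\delta_j$, and $\psi$ can be any affine function of $\delta$. For fixed $d_k\in[-1,1]$, the number $\delta_k$ is a continuous monotone function of $x_k$. It equals 0 for $x_k\le-1$ and $d_k$ for $x_k\ge1$.

After a barycentric subdivision, we may assume that the simplices of $X$ are exactly the sets of pairwise adjacent vertices. Number the vertices $1,\dots,\nu$. We introduce three groups of quantities $\delta_k$, in this order:

- $p_j$, with $d_k=1$, for each vertex $j$;
- $q_{ij}$, with $d_k=p_i-p_j$, for each nonadjacent pair $i<j$;
- $\mu_j-\mu_{j-1}$, with $d_k=p_j-\mu_{j-1}$, for $j=1,\dots,\nu$, where $\mu_0=0$.

The attainable values are exactly those with $0\le p_j\le1$, with $q_{ij}$ between 0 and $p_i-p_j$, and with

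$$\min\{\mu_{j-1},p_j\}\le\mu_j\le\max\{\mu_{j-1},p_j\}. \tag{12}$$

In particular, every $|d_k|\le1$. Put

$$\psi=1-\mu_\nu+\sum_{i<j\ \text{nonadjacent}}(p_i-q_{ij}).$$

We have $\mu_\nu\le\max_jp_j\le1$ and $p_i-q_{ij}\ge\min\{p_i,p_j\}\ge0$. So $\psi$ is bounded and nonnegative.

Let $Z_0=\{x\in[-1,1]^m:\psi=0\}$, and let $Z_1$ be its image under $x\mapsto\delta$. The fibers of $Z_0\to Z_1$ are products of intervals, since $\delta$ determines every $d_k$. Hence $Z_0\simeq Z_1$.

The projection $\delta\mapsto p$ maps $Z_1$ onto

$$\{p\in[0,1]^\nu:\ \max_jp_j=1,\ \ \min\{p_i,p_j\}=0\text{ for nonadjacent }i<j\},$$

which is homeomorphic to $X$ by radial projection. In the fiber over $p$ we have $q_{ij}=p_i$, and $\mu$ is any sequence satisfying (12) with $\mu_0=0$ and $\mu_\nu=1$.

Put $m_j=\max_{i\le j}p_i$ and $m_0=0$. Condition (12) is preserved by pointwise maxima, and it holds for the sequence $\min\{t,m_j\}$ when $0\le t\le1$. Since $0\le\mu_j\le m_j$, the homotopy

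$$\mu_j\mapsto\max\{\mu_j,\min\{t,m_j\}\},\qquad 0\le t\le1,$$

contracts the fiber to the sequence $(m_j)$. Hence $Z_1\simeq X$.

Truncating the coordinates of $x$ to $[-1,1]$ does not change $\psi$. So $\{\psi<r\}$ deformation retracts onto its intersection with the cube. Triangulate the cube so that $\psi$ is affine on each simplex, and choose $r>0$ smaller than every positive value of $\psi$ at a vertex. That intersection then deformation retracts onto $Z_0$. Thus $\{\psi<r\}\simeq X$.

Finally, let $\psi(x)=r$. The smallest simplex containing the truncation of $x$ has a vertex where $\psi>r$. Moving toward this vertex increases $\psi$ and changes no coordinate equal to $\pm1$. The same displacement of $x$ therefore increases $\psi$, so $x\in cl\,\{\psi>r\}$. □
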